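# A Short Proof of the Tracking Bound for Drifting Behavioural Strategies under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mannen [6] bounds the error of a sliding-window estimator of a drifting strategy that is seen through a known noisy channel at adaptively chosen rounds. That proof uses two concentration lemmas: a Chernoff bound for the number of visits, and a Hoeffding–Ville argument for each signal. We replace both by one exponential-moment calculation. It uses only $e^z\le 1+z+z^2$ and the inequalities of Jensen and Markov, and it never estimates the number of visits. The shorter proof also gives a stronger theorem. The constants are explicit and the alphabet-size factor disappears, leaving the rate $(\kappa^\circ)^{2/3}L^{1/3}(\log(2T/\eta)/(\delta T))^{1/3}$ uniformly over rounds. Whether that factor could be removed was left open in [6].

## 1 The Classical Tracking Rate

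Suppose a parameter moves by at most $L/T$ per round and is observed in every round with bounded, centred noise. An average of the last $w$ observations has bias at most $Lw/T$ and fluctuations of order $w^{-1/2}$. Equating the two gives the familiar rate $(L/T)^{1/3}$.

When observations can be missing, the fluctuation becomes a ratio $M/N$. Here $M$ is the summed noise and $N$ is the number of observations, which may itself depend on the noise. The proof in [6] first shows that $N$ is large and then controls $M/N$ on that event.

We show directly that $\|M\|_2-uN$ is negative, where $u$ is the desired accuracy. Each observation contributes centred noise to $M$ and a fixed penalty $-u$, while a missed round contributes nothing. A lower bound on the chance of an observation therefore makes a suitable exponential moment shrink in every round.

## 2 The Observation Model

We use the model of [6]. The information set is fixed, so we drop it from the notation. There are $k$ actions and $m$ signals, and $\Delta_k$ denotes the probability simplex in $\mathbb R^k$.

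In round $s\in\{1,\dots,T\}$, the variable $V_s\in\{0,1\}$ records whether a recognized visit occurs. On a visit, the player draws a hidden action $A_s$ from the strategy $\sigma_s^\star\in\Delta_k$, and the observer receives a signal $O_s$. The channel is a column-stochastic matrix $B\in\mathbb R^{m\times k}$ whose column $a$ is the law of the signal under action $a$. With $B^+$ its Moore–Penrose pseudoinverse, put

$$q_s^\star:=B\sigma_s^\star,\qquad \kappa^\circ:=\sup\Big\{\|B^+z\|_2:\ \|z\|_2\le1,\ \sum_o z(o)=0\Big\}.$$

The history through round $s$ is $\mathcal F_s$, and $e_o\in\mathbb R^m$ is the unit vector of the signal $o$. Any expression multiplied by $V_s$ is read as zero when $V_s=0$.

## 3 Assumptions

The four assumptions are those of [6].

**Assumption 1 (Conditional visitation).** *For some $\delta>0$ and all $s$, $\Pr(V_s=1\mid\mathcal F_{s-1})\ge\delta$ almost surely.*

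**Assumption 2 (Conditional action law).** *For all $s,a,o$, $\Pr(A_s=a,\,O_s=o\mid\mathcal F_{s-1},V_s=1)=\sigma_s^\star(a)B(o,a)$. In particular, $O_s$ has conditional law $q_s^\star$.*

**Assumption 3 (Lipschitz drift).** *For all $s,t$, $\|\sigma_s^\star-\sigma_t^\star\|_1\le L|s-t|/T$.*

**Assumption 4 (Identifiable channel).** *The known matrix $B$ has rank $k$, so that $B^+B=I_k$.*

## 4 Main Theorem

Given a window length $w$ and a round $t\ge w$, all sums over $s$ run from $t-w+1$ to $t$. The estimator of [6] is

$$N_t:=\sum_s V_s,\qquad \hat q_t:=\frac1{N_t}\sum_s V_s\,e_{O_s},\qquad \hat\sigma_t:=\Pi_{\Delta_k}(B^+\hat q_t).$$

Here $\Pi_{\Delta_k}$ is Euclidean projection, and $\hat q_t$ is taken to be uniform if $N_t=0$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\eta\in(0,1)$. Put $\ell:=\log(2T/\eta)$ and $w_{\min}:=9\ell/\delta$. For each integer $w\in[w_{\min},T]$, with probability at least $1-\eta$, every round $t\in[w,T]$ satisfies $N_t>0$ and*

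$$\|\hat\sigma_t-\sigma_t^\star\|_2\le\frac{Lw}{T}+3\kappa^\circ\sqrt{\frac{\ell}{\delta w}}.\tag{1}$$

*Suppose further that $L>0$, that $D\ge\ell$, and that $w^\star:=\big((\kappa^\circ)^2T^2D/(\delta L^2)\big)^{1/3}$ lies in $[w_{\min},T]$. Then for $w=\lceil w^\star\rceil$ the right side of (1) is at most*

$$5\,(\kappa^\circ)^{2/3}L^{1/3}\Big(\frac{D}{\delta T}\Big)^{1/3}.\tag{2}$$

**Remark 1 (The original statement).** Theorem 1 of [6] assumes $C_0\delta^{-1}\log(mT/\eta)\le w\le T$. It asserts (1) with $m\log(mT/\eta)$ in place of $\ell$ and an absolute constant $C$ in place of $3$. It also asserts (2), up to a constant, for $D=m\log(mT/\eta)$.

For $m\ge2$ we have $\ell\le\log(mT/\eta)$, so all of this follows from the theorem above with $C_0=9$ and $C=3$. For $m=1$, Assumption 4 forces $k=1$. The error is then zero, and some window is empty with probability at most $T(1-\delta)^w\le\eta$.

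Taking $D=\ell$ gives the improved rate in the abstract.

### 4.1 Proof

Fix $t$, and write

$$N:=N_t,\qquad M:=\sum_s V_s\,(e_{O_s}-q_s^\star),\qquad \lambda:=\sqrt{\frac{\ell}{\delta w}}\le\frac13 .$$

**Bias.** If $N>0$, then $B^+q_s^\star=\sigma_s^\star$ gives

$$B^+\hat q_t-\sigma_t^\star=\frac1N\sum_s V_s(\sigma_s^\star-\sigma_t^\star)+\frac{B^+M}{N}.$$

The first term is an average of vectors of norm at most $Lw/T$, and the coordinates of $M$ sum to zero. Projection onto $\Delta_k$ does not increase the distance to $\sigma_t^\star$, so

$$\|\hat\sigma_t-\sigma_t^\star\|_2\le\frac{Lw}{T}+\kappa^\circ\frac{\|M\|_2}{N}.\tag{3}$$

**Concentration.** For a fixed sign vector $\varepsilon\in\{-1,1\}^m$, let

$$Z_s:=\lambda V_s\big(\varepsilon(O_s)-\langle\varepsilon,q_s^\star\rangle-3\lambda\big).$$

Then $|Z_s|\le\lambda(2+3\lambda)\le1$. Given $\mathcal F_{s-1}$ and $V_s=1$, the sign $\varepsilon(O_s)$ has mean $\langle\varepsilon,q_s^\star\rangle$, so $Z_s$ has mean $-3\lambda^2$ and variance at most $\lambda^2$. When $V_s=0$, we have $Z_s=0$. Using $e^z\le1+z+z^2$ on $[-1,1]$, and then $9\lambda^4\le\lambda^2$,

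$$\mathbb E[e^{Z_s}\mid\mathcal F_{s-1}]\le1+\Pr(V_s=1\mid\mathcal F_{s-1})\,(-3\lambda^2+\lambda^2+9\lambda^4)\le1-\delta\lambda^2 .$$

Conditioning successively through the $w$ rounds of the window gives

$$\mathbb E\,e^{\lambda\langle\varepsilon,M\rangle-3\lambda^2N}=\mathbb E\prod_s e^{Z_s}\le e^{-\delta w\lambda^2}.\tag{4}$$

**Combining.** Write $\operatorname{avg}_\varepsilon$ for the average over all sign vectors. For $x\in\mathbb R^m$ we have $\operatorname{avg}_\varepsilon\langle\varepsilon,x\rangle^2=\|x\|_2^2$. The function $\cosh\sqrt y=\sum_{n\ge0}y^n/(2n)!$ is convex on $[0,\infty)$. Jensen's inequality and the symmetry $\varepsilon\mapsto-\varepsilon$ therefore give

$$e^{\|x\|_2}\le2\cosh\|x\|_2\le2\operatorname{avg}_\varepsilon\cosh\langle\varepsilon,x\rangle=2\operatorname{avg}_\varepsilon e^{\langle\varepsilon,x\rangle}.\tag{5}$$

Apply Markov's inequality, then (5) with $x=\lambda M$, then (4):

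$$\Pr\big(\|M\|_2\ge3\lambda N\big)\le\mathbb E\,e^{\lambda\|M\|_2-3\lambda^2N}\le2e^{-\delta w\lambda^2}=\frac\eta T .$$

There are at most $T$ windows, so with probability at least $1-\eta$ all of them satisfy $\|M\|_2<3\lambda N$. This strict inequality forces $N>0$, and substituting it into (3) proves (1).

**Optimization.** As functions of $w$, the quantity $Lw/T$ increases and $\kappa^\circ\sqrt{D/(\delta w)}$ decreases. They meet at $w^\star$, where both equal $r:=(\kappa^\circ)^{2/3}(LD/(\delta T))^{1/3}$. Since $1\le w_{\min}\le w^\star\le T$, the integer $w=\lceil w^\star\rceil$ is admissible and lies in $[w^\star,2w^\star]$. The right side of (1) is thus at most $2r+3r$, which is (2). ∎

If $w^\star$ falls outside the admissible range, the same monotonicity shows that the nearer endpoint minimizes the larger of the two quantities. It therefore minimizes their sum up to a factor of two. This is the truncation rule of [6], with $w=T$ when $L=0$.

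## 5 Extensions and Remarks

**Comparison with the original proof.** The decomposition (3) and the balancing of the window come from [6]. The simplification lies in the probabilistic part, where [6] takes four steps:

1. It proves a lower-tail bound for $N_t$ by an optimized Chernoff argument.
2. It uses Hoeffding's lemma to build an exponential supermartingale for each signal.
3. It applies Ville's inequality to bound the probability of a large deviation together with a large visit count.
4. It joins these estimates by a union bound over signals, signs and windows, and converts the coordinate bounds to the Euclidean norm.

Here the only stochastic estimate is (4), and the only union bound is over windows. Empty or sparsely visited windows need no separate treatment, and no concentration theorem is quoted.

**The alphabet size.** Inequality (5) serves only to remove $m$, and a reader who wants just the statement of [6] can skip it. The derivation of (4) works for every $\lambda\in(0,1/3]$. For $m\ge2$ and $w\ge18\delta^{-1}\log(mT/\eta)$, take $\lambda^2=\log(2mT/\eta)/(\delta w)$. The $2m$ sign vectors $\varepsilon=\pm(2e_o-\mathbf 1)$ have $\langle\varepsilon,M\rangle=\pm2M(o)$. By (4), Markov's inequality and a union bound, with probability at least $1-\eta$ every window satisfies $\|M\|_2<\frac32\sqrt m\,\lambda N$. Together with (3), this is the original bound.

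Mannen suggested, without carrying it out, that a vector martingale inequality of Pinelis type [8] might remove $m$. Theorem 1 confirms the predicted rate without such an inequality. The reason is that each observation is a coordinate vector, so its inner product with a sign vector is $\pm1$ in every dimension. The channel now enters the bound only through $\kappa^\circ$.

**Hölder drift.** Assumption 3 is used only in (3). If instead $\|\sigma_s^\star-\sigma_t^\star\|_2\le L(|s-t|/T)^\alpha$ with $\alpha\in(0,1]$, then (1) holds with $L(w/T)^\alpha$ as its first term.

**Related work.** The closest earlier work is [6], which contains the only previous proof of the theorem that we know of. Mazzetto and Upfal [7] obtain minimax rates for drifting discrete distributions from independent, fully observed samples, also by splitting the error of a window average into drift and noise.

The individual devices in our proof have precedents.

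- The quadratic bound on $e^z$ is the usual first step towards Bernstein–Freedman inequalities. See, for example, the proof of Theorem 1 in Beygelzimer et al. [2].
- Clearing a random denominator before exponentiating is standard for self-normalized martingales, as in de la Peña [3] and Bercu and Touati [1, Theorem 4.2]. The latter then separate out the Laplace transform of the denominator by Hölder's inequality. Assumption 1 lets us keep numerator and denominator together.
- Testing an empirical distribution against sign vectors, or equivalently subsets, underlies the $\ell_1$ bound of Weissman et al. [9], who take a union bound over them.
- Liu, Power and Chen [5] control a norm by averaging the moment generating function over directions. They average over the sphere, whereas (5) averages over the discrete cube.
- The hyperbolic cosine of the norm is the potential used by Pinelis [8]. Juškevičius and Šileikis [4] give recent refinements of his inequality.

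We claim no novelty for these devices or for the elementary inequality (5). The contribution is their combination into a single estimate that proves the tracking theorem.

**Lower bounds.** The pointwise lower bounds in [6] are separate propositions, which we neither use nor reprove. We also do not address whether the logarithm is necessary, or whether $\kappa^\circ$ is the right measure of difficulty for general channels.

## AI-Assistance Disclosure

This note, including its proof, was produced by Claude (Anthropic).
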